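# Exact Thresholds for Convex Reconstruction from the Magnitudes of Real Frame Coefficients, and McMullen's Problem for the Sphere

Claude

*Autonomous unpublished manuscript*

***Abstract*— For real frames in dimension $N\ge3$, we determine how many vectors the semidefinite relaxation of phase retrieval needs in order to recover every signal up to sign. With a suitable linear objective the minimum is $2N-1$, the same as for injectivity. Without an objective, or with trace minimization on a tight frame, it is exactly $2N$. The obstruction is that any $2N-1$ vectors lie on a quadric with at most one negative square. As a consequence, for $d\ge2$, a generic set of $2d+1$ points of $\mathbb R^d$ can be mapped projectively into a sphere, while an open family of sets of $2d+2$ points cannot. Larman conjectured this value for McMullen's problem on convex position. That problem remains open, and we show that it governs the $\ell^1$ version of the reconstruction problem.**

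***Index Terms*— frames, phase retrieval, semidefinite programming, sparse representation, McMullen's problem**

## I. Introduction

Let the columns of $F=[f_1|\cdots|f_M]$ span $\mathbb R^N$, and put $\mathbb M(x)=(|\langle x,f_k\rangle|)_{1\le k\le M}$. Balan, Casazza and Edidin studied the recovery of $\pm x$ from $a=\mathbb M(x)$. In [2] they related it to the sparse representation problem

$$\min\ \|(t,s)\|_p\quad\text{subject to}\quad t+s=a,\quad t-s\in \operatorname{Ran}F^T. \tag{1}$$

**Theorem 1.1** ([1], [2]):

1) If $\mathbb M$ is injective up to sign, then $M\ge 2N-1$. Generic frames with $M\geq 2N-1$ have this property.
2) If $a=\mathbb M(x)$ determines $\pm x$ and $0\le p<1$, then (1) has exactly two solutions, $(t,s)$ and $(s,t)$, where $t$ and $s$ are the positive and negative parts of $F^Tx$. $\Diamond$

The model for this statement is the theorem of Donoho and Huo [3], which replaces a combinatorial search by a *convex* program. Problem (1) is not convex, and at $p=1$ every nonnegative feasible point is optimal. One is left to ask how much redundancy convexity costs.

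The solutions of (1) are the feasible points for which $c=t-s$ satisfies $c_k^2=a_k^2$ for all $k$. Replacing $cc^T$ by $F^TXF$, with $X$ positive semidefinite, gives the program

$$\min\ \operatorname{tr}(WX)\quad\text{subject to}\quad X\succeq0,\quad f_k^TXf_k=a_k^2\quad(1\le k\le M), \tag{2}$$

where $W$ is a fixed symmetric matrix. For $W=I$ this is PhaseLift [4]. With $CN$ random vectors, $C$ a large constant, even $W=0$ succeeds [5]; see also [6]. The closest deterministic results concern complex signals. Chen *et al.* [7] determine a pure state among all states from $5N-7$ observables, and Kech [8] does the same with a frame of $5N-6$ vectors. Both counts exceed the injectivity threshold by about $N$.

A problem from the theory of polytopes turns out to be closely related. Call a projective transformation *permissible* for a finite set if it sends no point of the set to infinity. McMullen asked for the largest number $\nu(d)$ such that any $\nu(d)$ points in general position in $\mathbb R^d$ can be mapped, by a permissible transformation, onto the vertices of a convex polytope.

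**Theorem 1.2** (Larman [10], Ramírez Alfonsín [11]): For $d\ge2$,

$$2d+1\le\nu(d)<2d+\lceil (d+1)/2\rceil .\qquad\Diamond$$

Larman conjectured that the lower bound is the true value. This is known for $d\le4$ [10], [12].

In this note we find the exact thresholds for (2) over all real frames in every dimension $N\geq 3$. We then show that Larman's number $2d+1$ is the exact answer, for generic point sets, when the points are required to land on a sphere. The lower bound in this statement strengthens Larman's theorem.

## II. Notations

A frame is *full spark* if any $N$ of its vectors are independent. A property is *generic* if it holds on an open dense set. A symmetric matrix has *signature* $(m,n)$ if it has $m$ positive and $n$ negative eigenvalues. It is *Lorentzian* if its signature is $(N-1,1)$. Put

$$\mathcal K_F=\{Q=Q^T:\ f_k^TQf_k=0\ \text{ for all }k\},\qquad \mathcal C=\{X-xx^T:\ X\succeq0,\ x\in\mathbb R^N\}.$$

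Thus $\mathcal K_F$ is the space of quadrics through the frame vectors, and it does not change when they are multiplied by nonzero scalars. The set $\mathcal C$ is the closed cone of symmetric matrices with at most one negative eigenvalue.

The pair $(F,W)$ is *exact* if, for every $x$, the matrix $xx^T$ is the only solution of (2) with $a=\mathbb M(x)$. The frame is *strictly complete* if $(F,0)$ is exact, that is, if $xx^T$ is always the only feasible point. Directly from the definitions,

$$(F,W)\text{ is exact}\iff \operatorname{tr}(WQ)>0\ \text{ for all nonzero }Q\in\mathcal K_F\cap\mathcal C. \tag{3}$$

In particular, $F$ is strictly complete if and only if $\mathcal K_F\cap\mathcal C=\{0\}$. This criterion appears in [8], [9].

We use two consequences of (3). First, for fixed $W$ the exact frames form an open set, because the unit sphere of $\mathcal C$ is compact (compare [9]). Second, if $T$ is invertible, then $(F,W)$ is exact if and only if $(TF,TWT^T)$ is.

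Let $\varphi(\theta)\in\mathbb R^N$ have coordinates $\sqrt2\cos\omega\theta$ and $\sqrt2\sin\omega\theta$, where $\omega$ runs over the positive numbers among $N-1,N-3,\dots$. When $N$ is odd, add the coordinate $1$, with $\omega=0$. Let $\Omega$ be the diagonal matrix with entries $\omega^2$. The entries of $\varphi\varphi^T$ are trigonometric polynomials of degree at most $N-1$ in $2\theta$, and

$$\frac1\pi\int_0^\pi\varphi\varphi^T d\theta=I,\qquad \frac1\pi\int_0^\pi\varphi'\varphi'^T d\theta=\Omega,\qquad \sum_{k=0}^{L-1}(\varphi\varphi^T)\Big(\theta_0+\frac{\pi k}L\Big)=LI \tag{4}$$

for every $\theta_0$ and every $L\ge N$. The *harmonic frame* $H$ consists of the $2N-1$ vectors $\varphi(\pi k/(2N-1))$, $0\le k\le 2N-2$.

A finite set in $\mathbb R^d$ is *inscribable* if a permissible projective transformation maps it into the unit sphere.

## III. Main Results

**Theorem 3.1:** Let $N\ge3$.

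1) No frame of $M\le2N-1$ vectors in $\mathbb R^N$ is strictly complete. There are always a signal $x$ and a feasible matrix $X\ne xx^T$ of rank at most two.
2) For a generic frame of $2N-1$ vectors, $\mathcal K_F$ contains a Lorentzian matrix. The signals $x$ for which $xx^T$ is not the only feasible point then contain a nonempty open set.
3) The pair $(H,\Omega)$ is exact, and so is $((I+\Omega)^{-1/2}H,\,I)$. No pair with fewer than $2N-1$ vectors is exact.
4) For all sufficiently small $\varepsilon>0$, the frame of $2N$ vectors

$$\varphi\Big(\frac{\pi k}{N}\Big),\qquad (I+\varepsilon\Omega)^{1/2}\,\varphi\Big(\frac{\pi k}{N}+\frac{\pi}{2N}\Big),\qquad 0\le k\le N-1, \tag{5}$$

is strictly complete. $\Diamond$

**Theorem 3.2:** Let $d\ge2$.

1) A generic set of $2d+1$ points in $\mathbb R^d$ is inscribable.
2) There is a nonempty open family of sets of $2d+2$ points in general position in $\mathbb R^d$, none of which is inscribable.
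3) Every set of $2d$ points in general position in $\mathbb R^d$ is inscribable. If $d$ is odd, some set of $2d+1$ points in general position is not. $\Diamond$

Two ideas carry the proofs. For the lower bound, we find a triangle in a planar section of the hyperplane arrangement of the frame, and apply the intermediate value theorem along one of its sides. For the upper bounds, we use the classical fact that passing from a vector-valued function to its length does not increase the Dirichlet energy (the convexity inequality for gradients, [13, Theorem 7.8]).

**Proof of Theorem 3.1**

*(1) A quadric of rank three.* Suppose first that $F$ is full spark and $M=2N-1$. We construct $Q\in\mathcal K_F$ of signature $(2,1)$.

Choose any $N-3$ frame vectors, and let $E$ be their orthogonal complement, so that $\dim E=3$. Each of the other $N+2$ vectors defines a line in the projective plane of $E$. No three of these lines are concurrent, since $F$ is full spark.

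Three of the lines bound a closed triangle that meets none of the others. To see this well-known fact, begin with a triangle bounded by three of the lines and insert the remaining lines one at a time. If a new line meets the current triangle, it separates one vertex from the other two. It then cuts off a smaller triangle, which we keep.

Number the vectors so that $f_1,f_2,f_3$ give the sides of the final triangle and $f_4,\dots,f_N$ are the vectors chosen at the start. Put $R=\{N+1,\dots,2N-1\}$. After changing signs of frame vectors, the vertices of the triangle give a basis $v_1,v_2,v_3$ of $E$ with

$$\langle v_i,f_j\rangle=\delta_{ij}\quad(1\le i,j\le3),\qquad \langle v_i,f_k\rangle>0\quad(1\le i\le 3,\ k\in R). \tag{6}$$

Since $|R|=N-1$, there is $y_0\ne0$ orthogonal to every $f_k$ with $k\in R$. The numbers $\langle y_0,f_i\rangle$, $i=1,2,3$, are nonzero, so two of them have the same sign. We may assume these correspond to $i=1,2$.

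Put $\Lambda=\{1,2\}\cup R$. The $N+1$ vectors indexed by $\Lambda$ satisfy a relation $\sum_{k\in\Lambda}z_kf_k=0$. It is unique up to a factor, and all $z_k$ are nonzero. Pairing it with $y_0$ gives

$$z_1\langle y_0,f_1\rangle+z_2\langle y_0,f_2\rangle=0,\qquad\text{hence}\qquad z_1z_2<0. \tag{7}$$

Now let $g=v_1-v_2$ and $v(\tau)=\tau v_1+(1-\tau)v_2$. For $0<\tau<1$ define

$$\psi(\tau)=\sum_{k\in\Lambda}z_k\frac{\langle g,f_k\rangle^2}{\langle v(\tau),f_k\rangle}
=\frac{z_1}{\tau}+\frac{z_2}{1-\tau}+\sum_{k\in R}z_k\frac{\langle g,f_k\rangle^2}{\langle v(\tau),f_k\rangle}. \tag{8}$$

By (6), the last sum is continuous on $[0,1]$. By (7), $\psi$ tends to infinities of opposite signs at the two endpoints. Therefore $\psi(\tau_0)=0$ for some $\tau_0\in(0,1)$. Put $v=v(\tau_0)$.

The range of the map $y\mapsto(\langle y,f_k\rangle)_{k\in\Lambda}$ is the hyperplane $z^\perp$. The equation $\psi(\tau_0)=0$ therefore provides a vector $y$ with

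$$\langle g,f_k\rangle^2=\langle v,f_k\rangle\langle y,f_k\rangle \tag{9}$$

for all $k\in\Lambda$. For $3\le k\le N$, both $g$ and $v$ are orthogonal to $f_k$. So (9) holds for every $k$, and

$$Q=gg^T-\tfrac12(vy^T+yv^T)\in\mathcal K_F. \tag{10}$$

The vectors $g$ and $v$ are independent, and they span the orthogonal complement of $f_3,\dots,f_N$. Suppose that $y=\lambda g+\mu v$. Then the nonzero binary form $\xi^2-\lambda\xi\zeta-\mu\zeta^2$ vanishes at the pairs $(\xi,\zeta)=(\langle g,f_k\rangle,\langle v,f_k\rangle)$, $k\in\Lambda$. These $N+1\geq4$ pairs are pairwise independent because $F$ is full spark, which is impossible. Hence $g,v,y$ are independent, and $Q$ has signature $(2,1)$.

*(2) Proof of statement 1.* Given at most $2N-1$ vectors, add vectors until there are $2N-1$, and approximate the result by full spark frames. Normalize the matrices (10) of these frames and pass to a convergent subsequence.

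The limit is a nonzero $Q\in\mathcal K_F$ with at most two positive eigenvalues and at most one negative eigenvalue. Its spectral decomposition has the form $Q=X-xx^T$, with $X\succeq0$ of rank at most two. This $X$ is feasible for $a=\mathbb M(x)$ and differs from $xx^T$.

*(3) Proof of statement 2.* Let $\mathcal U$ be the set of full spark frames of $2N-1$ vectors for which $\mathcal K_F$ contains a Lorentzian matrix.

We first show that $\mathcal U$ is open. For a full spark frame of $2N-1$ vectors, the matrices $f_kf_k^T$ are independent. Indeed, fix $k$, split the other vectors into two groups of $N-1$, and let $y,y'$ be nonzero normals to the two groups. Then $y^Tf_jf_j^Ty'$ is nonzero exactly when $j=k$. It follows that $\mathcal K_F$ has constant dimension and depends continuously on $F$. Being Lorentzian is an open condition, so $\mathcal U$ is open.

To show that $\mathcal U$ is dense, let $F$ be full spark. Write the matrix (10) as $Q=X-xx^T$, where $X\succeq0$, $Xx=0$ and $x\ne0$. Let $\Pi$ be the orthogonal projection onto $x^\perp$. For every $\eta>0$ the matrix $Q+\eta\Pi$ is Lorentzian.

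Write $f_k=h_k+\lambda_kx$ with $h_k=\Pi f_k$. The equation $f_k^TQf_k=0$ says that $\lambda_k^2\|x\|^4=h_k^TXh_k$. Replace $\lambda_k$ by

$$\lambda_k(\eta)=\pm\|x\|^{-2}\big(h_k^TXh_k+\eta\|h_k\|^2\big)^{1/2},$$

taking the sign of $\lambda_k$, or either sign if $\lambda_k=0$. The new vectors lie on the quadric $Q+\eta\Pi$ and tend to the $f_k$ as $\eta\to0$. So $\mathcal U$ is dense.

Finally, let $Q\in\mathcal K_F$ be Lorentzian. The vectors $x\neq0$ for which $Q$ is positive definite on $x^\perp$ form a nonempty open set. For such $x$ and small $\eta>0$, taking a Schur complement shows that $xx^T+\eta Q$ is positive definite. It is a second feasible point.

*(4) The energy inequality.* We claim that

$$Q\in\mathcal C\setminus\{0\},\quad \varphi(\theta)^TQ\varphi(\theta)\equiv0\quad\Longrightarrow\quad\operatorname{tr}(\Omega Q)>0. \tag{18}$$

Write $Q=\sum_{i=1}^Ny_iy_i^T-xx^T$, and put

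$$b(\theta)=\langle x,\varphi(\theta)\rangle,\qquad q(\theta)=(\langle y_i,\varphi(\theta)\rangle)_{1\le i\le N}.$$

The hypothesis says that $\|q\|^2=b^2$. If $x=0$, then $q\equiv0$ and $Q=0$, which is excluded. So $b$ has finitely many zeros in $[0,\pi]$.

Away from these zeros, $e=q/b$ is a unit vector. Hence $\langle e,e'\rangle=0$ and $\|q'\|^2=b'^2+b^2\|e'\|^2$. By (4),

$$\operatorname{tr}(\Omega Q)=\frac1\pi\int_0^\pi\big(\|q'\|^2-b'^2\big)d\theta=\frac1\pi\int_0^\pi b^2\|e'\|^2d\theta\ \ge0.$$

If equality holds, then $e$ equals a constant unit vector $e_0$ on some interval. By analyticity, $q=be_0$ everywhere. Each $y_i$ is then $(e_0)_i\,x$, so $Q=0$. This proves (18).

*(5) Proof of statement 3.* Let $Q\in\mathcal K_H$. The function $\varphi^TQ\varphi$ is a trigonometric polynomial of degree at most $N-1$ in $2\theta$. It has $2N-1$ zeros in $[0,\pi)$, so it vanishes identically. By (18) and (3), the pair $(H,\Omega)$ is exact.

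By (4) we also have $\operatorname{tr}Q=0$ for all $Q\in\mathcal K_H$. Thus $(H,I+\Omega)$ is exact. Applying $T=(I+\Omega)^{-1/2}$ gives the second pair.

If $(F,W)$ is exact, then $\mathbb M(x)$ determines $xx^T$. Theorem 1.1 then gives $M\ge2N-1$.

*(6) Proof of statement 4.* Let $F_\varepsilon$ be the frame (5), and let $Q\in\mathcal K_{F_\varepsilon}$. Sum the equations $f^TQf=0$ over each of the two groups of $N$ vectors. By (4), this gives $\operatorname{tr}Q=0$ and $\operatorname{tr}((I+\varepsilon\Omega)Q)=0$. Hence

$$\operatorname{tr}(\Omega Q)=0\qquad\text{for all }Q\in\mathcal K_{F_\varepsilon}\text{ and all }\varepsilon>0 .$$

Suppose that there are $\varepsilon_n\to0$ and matrices $Q_n\in\mathcal K_{F_{\varepsilon_n}}\cap\mathcal C$ of norm one. A subsequence converges to some $Q\in\mathcal C$ of norm one with $\operatorname{tr}(\Omega Q)=0$. Moreover, $\varphi^TQ\varphi$ vanishes at the $2N$ points $\pi k/(2N)$, $0\le k<2N$, and therefore vanishes identically. This contradicts (18).

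Q.E.D. $\Diamond$

**Proof of Theorem 3.2**

Put $N=d+1$, and associate to a point $p_k\in\mathbb R^d$ the vector $f_k=(1,p_k)$. General position of the points corresponds to full spark.

The points are inscribable if and only if $\mathcal K_F$ contains a Lorentzian matrix. Indeed, the Lorentzian forms are those that can be written as

$$f^TQf=\sum_{i=1}^d(Tf)_i^2-(Tf)_0^2$$

with $T$ invertible. A nonzero vector on such a quadric has $(Tf)_0\neq0$. So the projective map defined by $T$ is permissible and sends the points into the unit sphere. The converse follows from the same formula.

*(1) Proof of statements 1 and 2.* Statement 1 is Theorem 3.1(2), since rescaling the vectors does not change $\mathcal K_F$.

By Theorem 3.1(4), the strictly complete frames of $2N=2d+2$ vectors form a nonempty open set. This set contains full spark frames whose vectors all have nonzero first coordinate. After rescaling they give an open family of point sets in general position. For each of them $\mathcal K_F\cap\mathcal C=\{0\}$, so $\mathcal K_F$ contains no Lorentzian matrix.

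*(2) Sets of $2d$ points.* Let $F$ be full spark with $2N-2$ vectors. Split the indices into a set $J$ of size $N-2$ and a set $B$ of size $N$. Let $S$ be the span of the $f_j$, $j\in J$.

Choose a basis $g,v_0$ of $S^\perp$ such that $\langle g,f_k\rangle\ne0$ for all $k\in B$. For $v=v_0+\tau g$ we have

$$\langle v,f_k\rangle=\langle g,f_k\rangle(\tau-\tau_k),\qquad k\in B,$$

where the $\tau_k$ are distinct because $F$ is full spark. The vectors $f_k$, $k\in B$, form a basis, so we may define $y$ by $\langle y,f_k\rangle=\langle g,f_k\rangle/(\tau-\tau_k)$ for $k\in B$. Then (9) holds for all indices.

For $j\in J$, the number $\kappa_j=\langle y,f_j\rangle$ is a nontrivial linear combination of the functions $1/(\tau-\tau_k)$. Fix $\tau$, different from all $\tau_k$, so that every $\kappa_j$ is nonzero. Then $y\notin S^\perp$. The matrix $Q$ of (10) therefore has signature $(2,1)$, and its kernel is

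$$L=\Big\{\sum_{j\in J}c_jf_j:\ \sum_{j\in J}\kappa_jc_j=0\Big\}.$$

Consider the linear functionals $Z\mapsto f_k^TZf_k$, for all $k$, and $Z\mapsto f_i^TZf_j$, for $i<j$ in $J$, on the symmetric matrices. They are independent. In any relation among them, the matrix $\sum_{k\in B}w_kf_kf_k^T$ must have its range in $S$. That range is the span of the $f_k$ with $w_k\neq0$, and none of these vectors lies in $S$. So all $w_k$ with $k\in B$ vanish. The remaining functionals are independent because the $f_j$, $j\in J$, are.

Consequently there is $Z\in\mathcal K_F$ with $f_i^TZf_j=-\kappa_i\kappa_j$ for all distinct $i,j\in J$. For a nonzero $f=\sum_j c_jf_j$ in $L$,

$$f^TZf=\sum_j\kappa_j^2c_j^2-\Big(\sum_j\kappa_jc_j\Big)^2=\sum_j\kappa_j^2c_j^2>0 .$$

Thus $Z$ is positive definite on the kernel of $Q$. For small $\eta>0$, the matrix $Q+\eta Z\in\mathcal K_F$ is Lorentzian.

*(3) The exception for odd $d$.* Take $2d+1$ points on the moment curve $(t,t^2,\dots,t^d)$. They are in general position. A quadric through them restricts to a polynomial in $t$ of degree at most $2d$ with $2d+1$ zeros. It therefore contains the whole curve

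$$\gamma(\theta)=(\cos^{d-i}\theta\,\sin^i\theta)_{0\le i\le d}.$$

If the quadric were Lorentzian, the function $(T\gamma(\theta))_0$ would have no zero. For odd $d$ this is impossible, since $\gamma(\theta+\pi)=-\gamma(\theta)$.

Q.E.D. $\Diamond$

*Remark 1:* Theorem 3.2(1) implies Larman's bound $\nu(d)\ge2d+1$. Distinct points on a sphere are in convex position. Whether a set in general position can be mapped to convex position depends only on the signs of its determinants, and a small perturbation preserves these signs. The sign argument leading to (7) already gives Larman's bound, and we do not claim it as a new proof of that bound; compare [10], [14]. The passage from signs to a quadric is made by (8).

*Remark 2:* Theorem 3.1(1) depends on the measurements having rank one. In $\mathbb R^4$ the matrices $\sigma_x\otimes I$, $\sigma_z\otimes I$ and $\sigma_y\otimes\sigma_y$, built from the Pauli matrices, are real, symmetric, traceless, anticommuting involutions. Every nonzero combination of them has signature $(2,2)$. So seven symmetric matrices spanning their orthogonal complement give strictly complete measurements, whereas eight vectors are required.

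*Remark 3:* In terms of the function $b(\theta)=\langle x,\varphi(\theta)\rangle$, the frame (5) samples $b$ on one grid and a slightly filtered copy of $b$ on the interlaced grid. The two sums of squared samples reveal the Dirichlet energy of $b$. This is how one additional vector takes the place of the objective. The proof gives no explicit value of $\varepsilon$ and no bound on the conditioning.

*Corollary 3.3:* For the harmonic frame $H$, all $x$ and all $0\le p<1$, the nonconvex problem (1) is solved by the single convex problem (2) with $W=\Omega$. The unique solution of (2) is $xx^T$. The two solutions of (1) consist of the positive and negative parts of $H^Tx$, in either order.

This follows from Theorem 3.1(3) and Theorem 1.1(2).

*Corollary 3.4:* Let $N\ge3$. The least size of a real frame from which trace minimization recovers every signal is $2N-1$. The least size of such a tight frame is $2N$. No union of two orthonormal bases has this property.

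*Proof:* The first assertion is Theorem 3.1(3). For a tight frame the data determine $\operatorname{tr}X$, so $(F,I)$ is exact if and only if $F$ is strictly complete. Strict completeness is preserved by invertible linear maps, and every frame can be made tight by such a map. The second assertion now follows from Theorem 3.1(1) and (4).

For two orthonormal bases, both sums $\sum f_kf_k^T$ equal $I$. Removing one vector therefore does not change $\mathcal K_F$, and Theorem 3.1(1) applies. $\Diamond$

We close by returning to $p=1$. Let $(\mathrm L_k)$ be problem (1) with $p=1$ and the additional constraint $s_k=0$, which only fixes the global sign. It is a form of the PhaseMax program [15], [16], with the frame vector $f_k$ as anchor.

*Proposition 3.5:* Let $N\ge3$. Consider full spark frames such that, for every $x$, at least one of the problems $(\mathrm L_k)$ has a unique solution. That solution gives $x$ up to sign, and the least size of such a frame is $\nu(N-1)+1$. In particular, this size lies between $2N$ and $2N-2+\lceil N/2\rceil$.

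*Proof:* Given $x$, choose signs $\epsilon_j$ such that $x$ lies in the closure of a nonempty open cell $\{w:\epsilon_j\langle w,f_j\rangle>0\text{ for all }j\}$. The vectors $\epsilon_jf_j$ generate a pointed cone $\Gamma$. When considering $(\mathrm L_k)$, we may replace $(x,\epsilon)$ by $(-x,-\epsilon)$ and assume that $\epsilon_k=1$.

Every feasible point has $\|(t,s)\|_1\ge\|a\|_1$, with equality exactly when $t,s\ge0$. So the solutions of $(\mathrm L_k)$ correspond to the vectors $y$ with

$$|\langle y,f_j\rangle|\le a_j\ \text{ for all }j,\qquad\langle y,f_k\rangle=a_k .$$

One of these is $x$. For any such $y$, the vector $h=x-y$ is nonnegative on $\Gamma$ and orthogonal to $f_k$. If $f_k$ is interior to $\Gamma$, then $h=0$. If $f_k$ is on the boundary and all $a_j>0$, then any small nonzero supporting vector $h$ at $f_k$ gives a second solution.

For a full spark frame, a generator on the boundary of $\Gamma$ spans an extreme ray. Hence the stated property fails exactly when some choice of signs makes all the vectors extreme in a pointed cone. This says that a permissible projective transformation maps the corresponding points of $\mathbb R^{N-1}$ onto the vertices of a polytope. The result follows from the definition of $\nu$ and Theorem 1.2. $\Diamond$

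## IV. Conclusions

For real frames in dimension $N\ge3$, a single semidefinite program with a fixed objective can recover every signal from $2N-1$ magnitudes, the smallest number that determines the signal at all. Positivity alone needs exactly one more vector. Geometrically, $2d+1$ is the largest number of generic points in $\mathbb R^d$, $d\geq2$, that can always be mapped projectively into a sphere.

Two questions are not settled here. For even $d\ge4$, we do not know whether genericity in Theorem 3.2(1) can be weakened to general position. We also do not prove Larman's conjecture for polytopes. By Proposition 3.5, it is equivalent to the assertion that, for every $N\geq3$, the $\ell^1$ problems $(\mathrm L_k)$ recover all signals from some full spark frame of $2N$ vectors.

## References

[1] R. Balan, P. Casazza, D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal., **20**, pp. 345–356, 2006.

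[2] R. Balan, P. Casazza, D. Edidin, *Equivalence of reconstruction from the absolute value of the frame coefficients to a sparse representation problem*, IEEE Signal Process. Lett., **14**, 2007.

[3] D. Donoho, X. Huo, *Uncertainty principles and ideal atomic decomposition*, IEEE Trans. Inform. Theory, **47**, pp. 2845–2862, 2001.

[4] E. Candès, T. Strohmer, V. Voroninski, *PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming*, Comm. Pure Appl. Math., **66**, pp. 1241–1274, 2013.

[5] E. Candès, X. Li, *Solving quadratic equations via PhaseLift when there are about as many equations as unknowns*, Found. Comput. Math., **14**, pp. 1017–1026, 2014.

[6] L. Demanet, P. Hand, *Stable optimizationless recovery from phaseless linear measurements*, J. Fourier Anal. Appl., **20**, pp. 199–221, 2014.

[7] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, B. Zeng, *Uniqueness of quantum states compatible with given measurement results*, Phys. Rev. A, **88**, 012109, 2013.

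[8] M. Kech, *Explicit frames for deterministic phase retrieval via PhaseLift*, arXiv:1508.00522.

[9] C. Carmeli, T. Heinosaari, M. Kech, J. Schultz, A. Toigo, *Efficient pure state quantum tomography from five orthonormal bases*, arXiv:1604.02970.

[10] D. G. Larman, *On sets projectively equivalent to the vertices of a convex polytope*, Bull. London Math. Soc., **4**, pp. 6–12, 1972.

[11] J. L. Ramírez Alfonsín, *Lawrence oriented matroids and a problem of McMullen on projective equivalences of polytopes*, European J. Combin., **22**, pp. 723–731, 2001.

[12] D. Forge, M. Las Vergnas, P. Schuchert, *10 points in dimension 4 not projectively equivalent to the vertices of a convex polytope*, European J. Combin., **22**, pp. 705–708, 2001.

[13] E. H. Lieb, M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[14] R. Cordovil, I. P. da Silva, *A problem of McMullen on the projective equivalences of polytopes*, European J. Combin., **6**, pp. 157–161, 1985.

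[15] S. Bahmani, J. Romberg, *A flexible convex relaxation for phase retrieval*, Electron. J. Stat., **11**, pp. 5254–5281, 2017.

[16] T. Goldstein, C. Studer, *PhaseMax: convex phase retrieval via basis pursuit*, IEEE Trans. Inform. Theory, **64**, pp. 2675–2689, 2018.
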